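# Typical Confusion Matrices with a Given Agreement Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The significativity of an agreement value $c$ is the fraction of confusion or probability matrices whose agreement is lower than $c$. This work asks what the remaining matrices look like when the number $n$ of classes is large. For Cohen's $\kappa$, their agreement is spread over almost all the classes. For information agreement, we find a sharp threshold above which a one-to-one correspondence between classes emerges, and we prove that this correspondence is only partial. It covers an explicit fraction $\theta(c)$ of the classes, which is always below $23\%$ and tends to zero as $c$ tends to $1$. We also obtain the asymptotics of the significativity of both measures and a rule for converting between their values. The results cover probability matrices and all data sets with at least $n^2$ entries.

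## 1 Introduction

Two classifiers are usually compared by collecting their joint outcomes in a matrix and reducing that matrix to one number. Cohen's $\kappa$ [7] does so by correcting the diagonal mass for chance. Information agreement (IA) [3] divides the mutual information by the smaller marginal entropy, and similar normalisations are standard in clustering [12].

Such numbers are traditionally read on conventional scales [9]. Casagrande, Fabris, Girometti, and Pagliarini [4] proposed instead the *significativity* of a value: the probability that a uniformly chosen matrix has a lower agreement. They gave algorithms to estimate it and proved that, for a fixed number of classes, it converges as the data set grows. They also suggested that it could serve to compare different agreement measures.

Reporting the significativity of $c$ amounts to measuring the set of matrices whose agreement is at least $c$. Which matrices make up most of this set? In particular, does a typical pair of classifiers with agreement $0.99$ agree on most classes?

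This work answers both questions when there are many classes. For $\kappa$, the expected picture is correct. For IA, a typical matrix splits into a flat background and a matching between a minority of the classes, which become much more frequent than the others. When $\mathrm{IA}\ge0.99$, only about $15\%$ of the classes are matched. We determine the threshold at which the matching appears, its size, and the value of its entries.

Earlier work concerns moments or different constraints. Hutter [8] studied the mean and low-order moments of mutual information under Dirichlet distributions, but these do not describe the rare events considered here. Barvinok [2] described uniformly random tables with prescribed margins by means of independent geometric variables. In our problem the margins are free, and their shape is part of the answer.

The closest results concern *condensation*. Chatterjee [5] proved that a random point of a simplex, constrained to have a large Euclidean norm, develops one large coordinate; see [10, 11] for more general constraints. Arenaza et al. [1] found a condensation transition, and its critical value, when the Shannon entropy is constrained. Our threshold is the counterpart of their transition. Those constraints are symmetric in all the coordinates, whereas IA couples the entries through their rows and columns. This coupling produces a number of large entries proportional to $n$, with a definite size and arrangement. To our knowledge, this phenomenon has not been described before.

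The proofs use truncation and exponential tilting, as is usual in the study of condensation. They also use the general idea of replacing a nonlinear constraint by a manageable family of linear ones, as in [6].

Section 2 fixes the notation. Section 3 deals with $\kappa$. Section 4 states the main results on IA and compares the two measures. Section 5 concludes, and Appendix A proves the main theorems.

## 2 Basic Notions and Notation

Let $\mathcal M_{n,m}$ be the set of $n\times n$ matrices over $\mathbb N$ with sum $m$, and let $\mathcal P_n$ be the set of non-negative real $n\times n$ matrices with sum $1$. When $m$ is finite, $P$ denotes $M/m$, where $M$ is uniform in $\mathcal M_{n,m}$. When $m=\infty$, $P$ is uniform in $\mathcal P_n$.

The *significativity* of $c$ for an agreement measure $\sigma$ is $\varrho_{\sigma,n,m}(c)=\Pr[\sigma(P)<c]$. For $m=\infty$, this is the index $\rho_{\sigma,n}(c)$ of [4]. We write
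$$q_\sigma(c)=1-\varrho_{\sigma,n,m}(c),\qquad N=n^2,\qquad L=\ln n,\qquad t=1-c,\qquad \psi(w)=w\ln w,$$
with $\psi(0)=0$. The norm $\|\cdot\|_1$ is the sum of the absolute values of the entries.

Let $H_1$, $H_2$, and $H_{12}$ be the entropies of the row marginal, of the column marginal, and of $P$. Let $I=H_1+H_2-H_{12}$, and let $p_e$ be the inner product of the two marginals. Then
$$\kappa(P)=1-\frac{1-\operatorname{tr}P}{1-p_e},\qquad \mathrm{IA}(P)=\frac{I}{\min\{H_1,H_2\}}.$$
When a denominator vanishes, any value may be assigned to the measure.

Throughout, $\varepsilon\in(0,1/2)$ is fixed, $0\le c\le1-\varepsilon$, $N\le m\le\infty$, and $n$ is sufficiently large. Implied constants depend only on $\varepsilon$. In particular, all estimates are uniform in $m$ and $c$.

### 2.1 Volumes and Entropies

To treat both indices at once, put $h=N/m\in[0,1]$ and $W=NP$. Let $\omega$ give mass $h$ to each point of $h\mathbb N$ if $h>0$, and let it be Lebesgue measure on $[0,\infty)$ if $h=0$. Every closed interval of length $1$ in $[0,\infty)$ has measure at least $1/2$, and $\omega([0,b])\le b+1$.

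The *volume* of a set of $k$-vectors with a fixed sum is obtained by omitting one coordinate and applying $\omega^{k-1}$. It does not depend on the omitted coordinate, and the law of $W$ is normalised volume. The non-negative $k$-vectors with sum $S$ have volume
$$V_k(S)=\frac1{(k-1)!}\prod_{i=1}^{k-1}(S+ih).$$
We use this formula for all real $S\ge0$. By Stirling's formula, when $S/k\in[\varepsilon/2,2]$,
$$\ln V_k(S)=k\,s(S/k)+O(\ln k),\qquad\text{where}\quad s(\tau)=1+\int_0^1\ln(\tau+hr)\,dr. \tag{1}$$

Let $\ell=s'$, and let $G_\tau$ have density $e^{-\ell(\tau)w}/(\tau+h)$ with respect to $\omega$. This is a scaled geometric or an exponential variable. Its mean is $\tau$, its variance is $\tau(\tau+h)$, and its entropy is $\ln(\tau+h)+\tau\ell(\tau)=s(\tau)$. Define
$$\phi(\tau)=\mathbb E\,\psi(G_\tau),\qquad v(\tau)=\operatorname{Var}\psi(G_\tau)-\frac{\operatorname{Cov}(G_\tau,\psi(G_\tau))^2}{\operatorname{Var}G_\tau}.$$
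The functions $\ell$, $\phi$, and $v$ are bounded and Lipschitz on $[\varepsilon/2,2]$, uniformly in $h$, because each moment of $G_\tau$ is uniformly bounded there.

**Example 1.** Let $m=\infty$, and let $\gamma$ be Euler's constant. Then
$$s(\tau)=1+\ln\tau,\qquad \ell(\tau)=1/\tau,\qquad \phi(\tau)=\psi(\tau)+(1-\gamma)\tau,\qquad v(1)=\pi^2/3-3.$$

## 3 Typical Matrices for Cohen's $\kappa$

We first show that a large $\kappa$ typically involves almost every class. This is the baseline against which IA will be compared.

**Theorem 1.** *If $\varepsilon\le c\le1-\varepsilon$, then*
$$\ln q_\kappa(c)=N\,(s(t)-s(1))+O(nL).$$
*Moreover, there is an absolute constant $C$ with the following property. Fix $\delta\in(0,1/2)$ and let $\delta'=\frac c2(c/C)^{1/\delta}$. For large $n$, conditionally on $\kappa(P)\ge c$, with probability at least $1-e^{-n}$ all but at most $\delta n$ diagonal entries of $P$ exceed $\delta'/n$.*

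*Proof.* Let $Z$ be the off-diagonal sum of $W$. Its density with respect to $\omega$ is $V_{N-n}(Z)V_n(N-Z)/V_N(N)$. Given $Z$, the diagonal and off-diagonal parts of $W$ are uniform vectors with the corresponding sums. Put $p=V_{N-n}(tN)V_n(N)/V_N(N)$. Since $\kappa\ge c$ implies $Z\le tN$,
$$q_\kappa(c)\le\Pr[Z\le tN]\le(N+1)p.$$

A coordinate of a uniform $k$-vector with sum $S$ has second moment $\frac{2S(S-h)}{k(k+1)}+\frac{hS}k$. Given $Z$, this is at most $10$ for an off-diagonal entry and at most $3n^2$ for a diagonal one. Thus, every row or column sum of $W$ has conditional second moment at most $25n^2$. It follows that $\mathbb E[p_e\mid Z]\le25/n$ and $\Pr[p_e\le50/n\mid Z]\ge1/2$.

If $p_e\le50/n$ and $Z\in[tN(1-51/n),\,tN(1-50/n)]$, then $\kappa\ge c$. On this interval, the density of $Z$ is at least $(1-51/n)^Nc^np$. Hence, for an absolute constant $C_0\ge1$,
$$q_\kappa(c)\ge(c/C_0)^n(N+1)p\ge(c/C_0)^n\Pr[Z\le tN]. \tag{2}$$
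The first claim now follows from Eq. (1).

Given $Z\le tN$, the diagonal sum $S$ is at least $cN$. Any $j=\lceil\delta n\rceil$ prescribed diagonal entries of $W$ are all at most $\delta'n$ with probability at most
$$(\delta'n+1)^j\,\frac{V_{n-j}(S)}{V_n(S)}\le(2\delta'n)^j(n/S)^j\le(c/C)^n.$$
A union bound over at most $2^n$ sets and Eq. (2) prove the second claim with $C=2eC_0$. ∎

## 4 Typical Matrices for Information Agreement

### 4.1 The Matched Fraction

Concentrating mass in a cell lowers the joint entropy, which raises IA. It also lowers the marginal entropies, which has the opposite effect. The balance between the two effects is governed by
$$g(y)=\frac{\psi(1+y)}y,\qquad f(y)=(1+t)\,g(y)-\ln y\qquad(y>0).$$
Here $y$ represents the ratio between a large entry and the background mass of its row.

**Lemma 2.** *The function $g$ is strictly increasing. The function $f$ has a unique minimiser $u=u(c)$, which is the positive solution of*
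$$(2-c)\ln(1+u)=(1-c)\,u, \tag{3}$$
*and $f''(u)>0$. The quantity*
$$\theta(c)=\frac{c}{(1-c)\,u}=\frac1{\ln(1+u)}-\frac2u$$
*is less than $0.23$ for every $c\in[0,1)$, and it tends to $0$ as $c\to1$.*

*Proof.* We have $y^2g'(y)=y-\ln(1+y)>0$ and $y^2f'(y)=ty-(1+t)\ln(1+y)$. The last expression is strictly convex, vanishes at $0$ with slope $-1$, and tends to infinity. Thus, it has one positive zero $u$, and its slope there is positive. This gives $f''(u)>0$ and $tu>1$. Hence, $u\to\infty$ and $\theta\to0$ as $c\to1$.

The bound $\theta<0.23$ follows if $\ln(1+y)-y/(2+0.23y)$ is positive for all $y>0$. This function vanishes at $0$, and its derivative has the sign of $0.0529y^2-1.08y+2$. So it initially increases, and its only positive local minimiser lies in $(18.3,18.4)$. Its value there exceeds $\ln19.3-18.4/6.232>0$. ∎

We also define
$$\xi=f(u)=t(1+u)-\ln u,\qquad A(c)=\phi(t)-2\psi(t)-c\,\xi.$$

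### 4.2 The Emergence of a Partial Matching

The average entry of $P$ is $n^{-2}$. We call an entry *heavy* if it exceeds $n^{-3/2}$, and we write $P=P^++P^-$, where $P^+$ retains exactly the heavy entries. A *partial matching* is a $0$–$1$ matrix with at most one $1$ in each row and column. The *critical agreement value* is
$$c^*=\frac{\phi(1)}{L}+\frac{\ell(1)v(1)}{L^2}.$$
For probability matrices, $c^*=(1-\gamma)/\ln n+(\pi^2/3-3)/\ln^2n$.

**Theorem 3.** *Conditionally on $\mathrm{IA}(P)\ge c$, the following statements hold with probability at least $1-e^{-n}$.*

*(i) If $0\le c\le c^*-\varepsilon/L^2$, then $\|P^+\|_1\le n^{-1/4}$.*

*(ii) If $c^*+\varepsilon/L^2\le c\le1-\varepsilon$, then there is a partial matching $\Pi$ such that*
$$\Big\|P^+-\frac{tu}{n}\,\Pi\Big\|_1=O\Big(\frac{c-c^*}{\sqrt L}\Big),\qquad \|\Pi\|_1=\frac{c-c^*}{tu}\,n\,\big(1+O(L^{-1/2})\big).$$
*Moreover, for all sets of classes $R$ and $R'$,*
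$$\sum_{i\in R,\,j\in R'}P^-_{ij}=t\,\frac{|R|\,|R'|}{n^2}+O(1/L).$$

Thus, for fixed $c\in(0,1)$, about $\theta(c)n$ classes are matched, each through an entry close to $(1-c)u/n$. Neither quantity depends on $m$. On large sets of classes, the rest of the matrix is indistinguishable from independent uniform labelling.

The transition is also visible in the significativity.

**Theorem 4.** *If $c^*+\varepsilon/L^2\le c\le1-\varepsilon$, then*
$$\frac1N\ln q_{\mathrm{IA}}(c)=s(t)-s(1)+\frac{\ell(t)A(c)}{L}+O(L^{-2}).$$
*If $m=\infty$ and $c=(1-\gamma)/L+z/L^2$ for a fixed $z>0$, then, with $v_0=\pi^2/3-3$,*
$$\lim_{n\to\infty}\frac{L^2}{N}\ln q_{\mathrm{IA}}(c)=\begin{cases}-z^2/(2v_0)&\text{if }z\le v_0,\\ -z+v_0/2&\text{if }z\ge v_0.\end{cases}$$

*Proof of Theorems 3 and 4.* See Appendix A. ∎

The proof bounds the event $I\ge c\min\{H_1,H_2\}$ from above and the event $I>c\max\{H_1,H_2\}$ from below. Hence, both theorems also hold when $I$ is normalised by the maximum, the arithmetic mean, or the geometric mean of $H_1$ and $H_2$.

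**Example 2.** Solving Eq. (3) gives the following rounded values. The last row refers to probability matrices.

| $c$ | 0.2 | 0.4 | 0.6 | 0.8 | 0.99 |
|---|---|---|---|---|---|
| $u(c)$ | 3.26 | 4.59 | 7.48 | 17.5 | 655 |
| $\theta(c)$ | 0.077 | 0.145 | 0.200 | 0.228 | 0.151 |
| $A(c)$ | 0.071 | −0.172 | −0.293 | −0.265 | −0.025 |

### 4.3 Relation between the Two Measures

We can now identify the value of $\kappa$ that is as significative as a given value of IA.

**Corollary 5.** *Let $\varepsilon\le c\le1-\varepsilon$ and $c'=c-A(c)/L$. For some $C=C(\varepsilon)$,*
$$\varrho_{\kappa,n,m}(c'-C/L^2)\le\varrho_{\mathrm{IA},n,m}(c)\le\varrho_{\kappa,n,m}(c'+C/L^2).$$

*Proof.* By Theorem 4, $N^{-1}\ln q_{\mathrm{IA}}(c)=s(1-c')-s(1)+O(L^{-2})$. Apply Theorem 1 with $\varepsilon/2$, and use $s'\ge\ln2$ on $(0,1]$. ∎

So the two scales agree to first order. The matrices behind them, however, behave very differently. Consider
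$$\operatorname{rec}(P)=\frac1n\sum_i\frac{\max_jP_{ij}}{\sum_jP_{ij}},$$
where null rows contribute $0$. This quantity bounds from above the mean per-class recall under every permutation of the labels.

**Corollary 6.** *Fix $c\in(0,1)$ and let $n\to\infty$.*

*(i) Conditionally on $\mathrm{IA}(P)\ge c$, $\operatorname{rec}(P)$ converges in probability to $\theta(c)u/(1+u)$. This limit is below $0.23$ and tends to $0$ as $c\to1$.*

*(ii) Conditionally on $\kappa(P)\ge c$, we have $\operatorname{rec}(P)\ge b(c)$ with probability tending to $1$, where $b(c)\to1$ as $c\to1$.*

*Proof.* In Theorem 3(ii), let $R'$ contain all the classes. Take for $R$ the rows in which $P^-$ has mass above $t/n$, and then the other rows. This gives $\sum_i|\sum_jP^-_{ij}-t/n|=o(1)$. By Markov's inequality, in all but $o(n)$ rows the mass of $P^-$ is $(t+o(1))/n$, and $P^+$ differs from $tu\Pi/n$ by $o(1/n)$ in norm. The entries of $P^-$ are $o(1/n)$. Hence, such a row contributes $u/(1+u)+o(1)$ if it is matched and $o(1)$ otherwise. This proves (i).

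If $\kappa\ge c$, at most $\delta n$ rows have off-diagonal mass above $t/(\delta n)$. By Theorem 1, $\operatorname{rec}(P)\ge(1-2\delta)\delta'/(\delta'+t/\delta)$ with probability tending to $1$. Letting $c\to1$ and then $\delta\to0$ proves (ii). ∎

## 5 Conclusion

When there are many classes, Cohen's $\kappa$ and IA have the same significativity scale to first order, but they measure very different sets of matrices. A typical matrix with a high $\kappa$ agrees on nearly all the classes. A typical matrix with a high IA agrees on fewer than a quarter of them and places nearly all the data in those classes. Thus, equal significativities do not imply similar kinds of agreement.

These statements concern the uniform distribution that defines significativity, and their corrections decay only as powers of $1/\ln n$. They should not be used as numerical approximations for small $n$. The sparse regime $m=o(n^2)$ is not covered and is a natural next case.

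## A Proof of Theorems 3 and 4

Put $B=NP^-$ and $x=\|P^+\|_1$. The entries of $B$ lie in $[0,\sqrt n]$. The symbol $\langle\cdot\rangle$ denotes the average over the $N$ cells, and functions of matrices are applied entrywise.

We first introduce the laws that model the entries of $B$. Consider the convex set
$$\mathcal K=\{(\beta,\lambda)\mid 1/2\le\lambda\le20/\varepsilon,\ 0\le\beta L\le3\lambda/2\}.$$
For $(\beta,\lambda)\in\mathcal K$, let $\nu=\nu_{\beta,\lambda}$ be the probability law on $[0,\sqrt n]$ with $\omega$-density
$$\exp\big(\beta\psi(w)-\lambda w-F(\beta,\lambda)\big),$$
where $F$ is the normalising term. Denote the means of $w$ and $\psi(w)$ under $\nu$ by $\tau_\nu$ and $\phi_\nu$. The entropy of $\nu$ is $s_\nu=F-\beta\phi_\nu+\lambda\tau_\nu$.

**Lemma 7.** *The densities of these laws, their moments of any fixed order, and the derivatives of $F$ up to order three are $O(1)$ on $\mathcal K$. Moreover, $\tau_\nu=\ell^{-1}(\lambda)+O(1/L)$. If $\tau=\tau_\nu\in[\varepsilon/2,1]$, then $\lambda=\ell(\tau)+O(1/L)$, the variance of $\nu$ is $\tau(\tau+h)+O(1/L)$, and*
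$$\phi_\nu=\phi(\tau)+\beta v(\tau)+O(L^{-2}),\qquad s_\nu=s(\tau)-\tfrac12\beta^2v(\tau)+O(L^{-3}).$$

*Proof.* The exponent $\beta\psi(w)-\lambda w$ is at most $-\lambda w/4\le-w/8$ on $[0,\sqrt n]$, and it is bounded below on $[0,1]$. This bounds $F$, the densities, and the moments. The derivatives of $F$ are, up to sign, joint cumulants of $\psi(w)$ and $w$, so they are bounded too.

At $\beta=0$, removing the truncation changes $F$ and these derivatives by $O(e^{-\sqrt n/4})$. Since $\beta=O(1/L)$, the claims on $\tau_\nu$, $\lambda$, and the variance follow.

Let $G=G_\tau$ and $\zeta=\lambda-\ell(\tau)$. Expanding the first derivatives of $F$ at $(0,\ell(\tau))$ gives
$$0=\beta\operatorname{Cov}(G,\psi(G))-\zeta\operatorname{Var}G+O(L^{-2}),$$
$$\phi_\nu-\phi(\tau)=\beta\operatorname{Var}\psi(G)-\zeta\operatorname{Cov}(G,\psi(G))+O(L^{-2}).$$
Eliminating $\zeta$ yields the formula for $\phi_\nu$, as well as $\operatorname{Var}(\beta\psi(G)-\zeta G)=\beta^2v(\tau)+O(L^{-3})$. Therefore,
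$$F(\beta,\lambda)=\ln(\tau+h)+\beta\phi(\tau)-\zeta\tau+\tfrac12\beta^2v(\tau)+O(L^{-3}),$$
and the formula for $s_\nu$ follows. ∎

The next lemma is a Chernoff bound whose coefficients may depend on the heavy entries.

**Lemma 8.** *There is a constant $C_1=C_1(\varepsilon)$ with the following property. Let $\nu=\nu_{\beta,\lambda}$ and $\alpha\in\mathbb R$. Let $\zeta_{ij}$ be measurable functions of $P^+$ such that $(\beta+\alpha,\lambda+\zeta_{ij})\in\mathcal K$ always. Define*
$$T=\big\langle(\beta+\alpha)(\psi(B)-\phi_\nu)-(\lambda+\zeta)(B-\tau_\nu)-C_1(\alpha^2+\zeta^2)\big\rangle.$$
*Then, for every real $b$,*
$$\Pr[T\ge b]\le\exp\big(N(s_\nu-s(1)-b)+O(n^{3/2}L)\big).$$

*Proof.* Let $p_{ij}$ be the density of $\nu_{\beta+\alpha,\lambda+\zeta_{ij}}$. By Lemma 7, for a suitable $C_1$,
$$F(\beta+\alpha,\lambda+\zeta_{ij})\le F(\beta,\lambda)+\alpha\phi_\nu-\zeta_{ij}\tau_\nu+C_1(\alpha^2+\zeta_{ij}^2).$$
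Thus, $e^{N(T-s_\nu)}\le\prod_{i,j}p_{ij}(B_{ij})$. We integrate this product with respect to the volume on the matrices $W$.

Fix the set $\Sigma$ of heavy cells, which has at most $n^{3/2}$ elements, and omit a coordinate outside $\Sigma$. Once the values on $\Sigma$ are fixed, so are all the functions $p_{ij}$. The factors of $\Sigma$ and of the omitted cell are $O(1)$ each, and every other factor integrates to at most $1$.

There are at most $(N+1)^{n^{3/2}}$ sets $\Sigma$, and each heavy value ranges over a set of measure at most $N+1$. Hence, the integral is at most $\exp(O(n^{3/2}L))$. Divide by $V_N(N)$, and apply Eq. (1) and Markov's inequality. ∎

We now turn the constraint on IA into an inequality of this form. For $\tau\in[\varepsilon/2,1]$, let
$$y_{ij}=nP^+_{ij}/\tau,\qquad y_i=\sum_jy_{ij},\qquad y'_j=\sum_iy_{ij},\qquad a_{ij}=\ln(1+y_i)+t\ln(1+y'_j).$$
Since $y_i,y'_j\le n/\tau$ and $\ln^2(1+y)\le y$,
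$$0\le a_{ij}\le3L,\qquad\langle a^2\rangle\le4x/\tau. \tag{4}$$
Define also
$$d=\langle B-\tau\rangle=1-\tau-x,\qquad \Lambda=L+\ln\tau-\xi+1+t,$$
$$\Gamma(\tau)=(1-\tau)(L+\ln\tau-\xi)-(1+t)\ln\tau.$$
Finally, the *deficit* of $P$ is
$$D=\sum_{(i,j)\text{ heavy}}P_{ij}\,\delta_{ij},\qquad\text{where}\quad\delta_{ij}=g(y_i)+t\,g(y'_j)-\ln y_{ij}-\xi.$$

**Lemma 9.** *If $I\ge cH_2$, then*
$$\big\langle\psi(B)-(\Lambda+a)(B-\tau)\big\rangle\ge cL-\Gamma(\tau)+D. \tag{5}$$
*Moreover, $D\ge0$, and there is a partial matching $\Pi$ such that $\|P^+-\tau u\Pi/n\|_1=O(D+\sqrt{xD})$.*

*Proof.* Let $d_i=\frac1n\sum_j(B_{ij}-\tau)$ and $r_i=n\sum_jP_{ij}=\tau(1+y_i)+d_i$. The tangent to the convex function $\psi$ at $\tau(1+y_i)$ gives
$$\psi(r_i)\ge r_i\ln\tau+\tau\psi(1+y_i)+d_i\big(1+\ln(1+y_i)\big).$$
The $r_i$ have mean $1$, and $H_1=L-\frac1n\sum_i\psi(r_i)$. Hence,
$$H_1\le L-\ln\tau-d-\big\langle\ln(1+y_i)(B_{ij}-\tau)\big\rangle-\sum_{\text{heavy}}P_{ij}\,g(y_i).$$
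The analogous bound holds for $H_2$. Also,
$$H_{12}=2L-\langle\psi(B)\rangle-x(L+\ln\tau)-\sum_{\text{heavy}}P_{ij}\ln y_{ij}.$$
Since $I-cH_2=H_1+tH_2-H_{12}$, we obtain
$$I-cH_2\le-cL+\big\langle\psi(B)-a(B-\tau)\big\rangle+x(L+\ln\tau-\xi)-(1+t)(\ln\tau+d)-D.$$
Substituting $x=1-\tau-d$ proves Eq. (5).

By Lemma 2, each bracket in the identity
$$\delta_{ij}=[g(y_i)-g(y_{ij})]+t\,[g(y'_j)-g(y_{ij})]+[f(y_{ij})-f(u)]$$
is non-negative, so $D\ge0$. Call a heavy cell *good* if $|y_{ij}-u|\le u/2$ and $2y_{ij}>\max\{y_i,y'_j\}$. No two good cells share a row or a column, so they form a partial matching $\Pi$.

Consider a heavy cell that is not good. If $|y_{ij}-u|>u/2$, then $\delta_{ij}\ge\min\{f(u/2),f(3u/2)\}-f(u)$. Otherwise, $y_{ij}\in[u/2,3u/2]$ and $\delta_{ij}\ge t\,(g(2y_{ij})-g(y_{ij}))$. By Lemma 2 and compactness in $c\in[0,1-\varepsilon]$, there is a $\delta_0=\delta_0(\varepsilon)>0$ such that $\delta_{ij}\ge\delta_0$ on these cells and $\delta_{ij}\ge\delta_0(y_{ij}-u)^2$ on the good ones.

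Thus, the heavy cells that are not good have mass at most $D/\delta_0$. For the good ones, the Cauchy–Schwarz inequality gives
$$\sum_{\text{good}}\Big|P_{ij}-\frac{\tau u}n\Big|\le\frac2u\sum_{\text{good}}P_{ij}\,|y_{ij}-u|\le\frac2u\sqrt{xD/\delta_0}.\qquad∎$$

The corresponding lower bound is obtained by planting a matching.

**Lemma 10.** *Let $\nu=\nu_{\beta,\lambda}$ have mean $\tau\in[\varepsilon/2,1]$. If $1-\tau\le\tau u/2$ and $\phi_\nu+\Gamma(\tau)\ge cL+n^{-1/3}$, then*
$$q_{\mathrm{IA}}(c)\ge\Pr\big[I>c\max\{H_1,H_2\}\big]\ge\exp\big(N(s_\nu-s(1))-O(n^{3/2})\big).$$

*Proof.* Let $k=\lfloor n(1-\tau)/(\tau u)\rfloor\le n/2$, and require $W_{ii}\in[n\tau u-1,n\tau u]$ for $i\le k$. These choices have measure at least $2^{-k}$. Omit the cell $(n,n)$ and call the other $N-k-1$ cells *free*. With all sums restricted to free cells, require
$$-n^{3/2}\le\sum_{i,j}(W_{ij}-\tau)\le0,\qquad\Big|\sum_{i,j}(\psi(W_{ij})-\phi_\nu)\Big|\le n^{3/2},$$
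$$\sum_i\Big|\sum_j(W_{ij}-\tau)\Big|+\sum_j\Big|\sum_i(W_{ij}-\tau)\Big|\le n^{3/2}L.$$

Suppose that the free entries are independent with law $\nu$. By Lemma 7 and the Berry–Esseen theorem, the first condition has probability $1/2+o(1)$. The other two have probability $1-o(1)$, by the inequalities of Chebyshev and Markov. Where all three hold, the joint density is at most $\exp(-Ns_\nu+O(n^{3/2}))$. Hence, our choices have measure at least $\exp(Ns_\nu-O(n^{3/2}))$.

The first condition ensures that the remaining entry satisfies $0\le W_{nn}=O(n^{3/2})$. So every choice yields a valid matrix, and
$$H_{12}=2L-\phi_\nu-(1-\tau)(L+\ln(\tau u))+O(n^{-1/2}L).$$
Each marginal of $P$ is within $O(n^{-1/2}L)$, in $\|\cdot\|_1$, of the vector with $k$ entries $\tau(1+u)/n$ and $n-k$ entries $\tau/n$. Recall that $|\psi(w)-\psi(w')|\le-\psi(|w-w'|)$ for $w,w'\in[0,1]$ with $|w-w'|\le1/2$. Together with Jensen's inequality, this shows that both $H_1$ and $H_2$ equal
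$$L-\ln\tau-(1-\tau)g(u)+O(n^{-1/2}L^2).$$
Consequently, for $j=1,2$,
$$I-cH_j=\phi_\nu+\Gamma(\tau)-cL+O(n^{-1/2}L^2)>0.$$
Dividing the measure of our choices by $V_N(N)$ completes the proof. ∎

We can now prove the two theorems. Let $\mathcal E$ be the event $I\ge cH_2$. If $\mathrm{IA}(P)\ge c$, then $P$ or its transpose belongs to $\mathcal E$. The law of $P$ and the conclusions of Theorem 3 are invariant under transposition. So, at the cost of a factor $2$, it suffices to prove the upper bounds on $\mathcal E$.

### A.1 Above the Threshold

Assume that $c^*+\varepsilon/L^2\le c\le1-\varepsilon$.

**Choice of the law.** Fix $\tau\in[\varepsilon/2,1]$ and note that $\Lambda=L+O(1)$. The function $w-\psi(w)/\Lambda$ is strictly increasing on $[0,\sqrt n]$. Therefore, the mean of $\nu_{\lambda/\Lambda,\lambda}$ is strictly decreasing in $\lambda$. By Lemma 7, it exceeds $1$ at $\lambda=1/2$ and is below $\varepsilon/2$ at $\lambda=3/\varepsilon$. Thus, exactly one law $\nu_{\beta,\lambda}$ in this range has $\lambda=\beta\Lambda$ and mean $\tau$, and it depends continuously on $\tau$.

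For this law, $\beta=\ell(\tau)/L+O(L^{-2})$. Writing $x_0=1-\tau$, Lemma 7 gives
$$\phi_\nu+\Gamma(\tau)=c^*L+x_0(L+O(1))+O(L^{-2}).$$
This is below $cL$ at $\tau=1$ and above $cL+1$ at $\tau=\varepsilon/2$. We can therefore choose $\tau$ so that
$$\phi_\nu+\Gamma(\tau)=cL+n^{-1/3}. \tag{6}$$
It follows that
$$x_0=(c-c^*)(1+O(1/L))\ge\frac{\varepsilon}{2L^2},\qquad\tau=t+O(1/L). \tag{7}$$
In particular, $x_0/(\tau u)=\theta(c)+O(1/L)<1/2$, so Lemma 10 applies.

**The upper bound.** Let $\eta=\sqrt{x_0}/(10L)$. For a rectangle $Q=R\times R'$, put $d_Q=\langle\mathbf 1_Q(B-\tau)\rangle$, and let $\Delta=\max_Q|d_Q|$. For every $Q$ and all $\alpha,\alpha'\in\{-\eta,\eta\}$, we apply Lemma 8 with
$$\zeta=(\beta+\alpha)a-\alpha'\mathbf 1_Q.$$
These parameters lie in $\mathcal K$. Indeed, $0.6\le\lambda\le3/\varepsilon$ and $\beta L=\lambda+O(1/L)$, so $\beta/2\le\beta+\alpha\le5\lambda/(4L)$. By Eq. (4), also $\lambda-\eta\le\lambda+\zeta_{ij}\le5\lambda$.

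On $\mathcal E$, Eqs. (4)–(6) and the identity $\lambda=\beta\Lambda$ give
$$T\ge(\beta+\alpha)(D-n^{-1/3})+\alpha\Lambda d+\alpha'd_Q-O\big((x_0+x)/L^2\big).$$
Here $x\le x_0+|d|$. By Eq. (7), $\eta L$ is at least a positive constant times $1/L$, so the term $O(|d|/L^2)$ is negligible compared with $\eta L|d|$. Thus, for each $P\in\mathcal E$, one of the at most $4^{n+1}$ choices of $(Q,\alpha,\alpha')$ satisfies
$$T\ge\tfrac12\big(\beta D+\eta L|d|+\eta\Delta\big)-O(x_0/L^2).$$
By Lemma 8 and a union bound, for every $b\ge0$,
$$\Pr\big[\mathcal E,\ \beta D+\eta L|d|+\eta\Delta\ge2b\big]\le\exp\Big(N\big(s_\nu-s(1)-b+O(x_0/L^2)\big)\Big). \tag{8}$$

**The typical matrix.** Take $b=Cx_0/L^2$ with $C=C(\varepsilon)$ large, and divide Eq. (8) by the lower bound of Lemma 10. With conditional probability at least $1-e^{-n}$, either $P$ or its transpose satisfies
$$D=O(x_0/L),\qquad|d|=O(\sqrt{x_0}/L^2)=O(x_0/L),\qquad\Delta=O(1/L).$$
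Then $x=x_0(1+O(1/L))$, and Lemma 9 provides a partial matching with
$$\|P^+-\tau u\Pi/n\|_1=O(x_0/\sqrt L).$$
Comparing the total masses gives $\|\Pi\|_1=\frac{x_0n}{\tau u}(1+O(L^{-1/2}))$. Moreover, the mass of $P^-$ on $Q$ is $\tau|Q|/N+d_Q$. Together with Eq. (7), this proves Theorem 3(ii).

**The significativity.** Eq. (8) with $b=0$ and Lemmas 7 and 10 give
$$\frac1N\ln q_{\mathrm{IA}}(c)=s(\tau)-s(1)-\tfrac12\beta^2v(\tau)+O(x_0/L^2+L^{-3}). \tag{9}$$
Since $\tau=t+O(1/L)$, Eq. (6) reads $(t-\tau)L+A(c)=O(1/L)$. Hence, $\tau=t+A(c)/L+O(L^{-2})$, and the first formula of Theorem 4 follows.

In the second formula, let $z>v_0$ and take $\varepsilon$ small enough. Then $x_0=(z-v_0)/L^2+O(L^{-3})$ and $\beta=1/L+O(L^{-2})$. The right-hand side of Eq. (9) becomes $(-z+v_0/2)/L^2+O(L^{-3})$, as claimed.

### A.2 Below the Threshold

Assume that $0\le c\le c^*-\varepsilon/L^2$. Take $\tau=1$, so that $\Gamma(\tau)=0$ and $d=-x$. Let $\ell_1=\ell(1)\in[\ln2,1]$, and choose $\varepsilon'\in(0,1/2)$, depending only on $\varepsilon$, such that $\varepsilon'v(1)\le\varepsilon/2$.

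Let $0\le\beta\le(\ell_1-\varepsilon')/L$. The mean of $\nu_{\beta,\lambda}$ is strictly decreasing in $\lambda$. By Lemma 7, it equals $1$ for exactly one $\lambda\in[3\ell_1/4,2\ell_1]$. This $\lambda$ is continuous in $\beta$ and equals $\ell_1+O(1/L)$. At the largest $\beta$,
$$\phi_\nu\ge c^*L-\frac{\varepsilon}{2L}-O(L^{-2})>cL+n^{-1/3}.$$
Choose the least $\beta$ such that $\phi_\nu\ge cL+n^{-1/3}$. Then Lemma 10 applies, and either $\beta=0$ or $\phi_\nu=cL+n^{-1/3}$.

Apply Lemma 8 with $\alpha=0$ and $\zeta=\beta a$, which is allowed by Eq. (4). On $\mathcal E$, Eqs. (4) and (5) give
$$T\ge(\lambda-\beta\Lambda)x-\beta n^{-1/3}-O(x/L^2)\ge\varepsilon'x/2-n^{-1/3}.$$
Therefore, for every $b\ge0$,
$$\Pr[\mathcal E,\ x\ge b]\le\exp\Big(N\big(s_\nu-s(1)-\varepsilon'b/2+O(n^{-1/3})\big)\Big).$$
Taking $b=n^{-1/4}$ and dividing by the bound of Lemma 10 proves Theorem 3(i). Taking $b=0$ and using Lemmas 7 and 10 gives
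$$\frac1N\ln q_{\mathrm{IA}}(c)=-\tfrac12\beta^2v(1)+O(L^{-3}).$$

In the second formula of Theorem 4, let $0<z<v_0$ and take $\varepsilon$ small enough. Lemma 7 gives $\beta=z/(v_0L)+O(L^{-2})$, so the limit is $-z^2/(2v_0)$. The case $z=v_0$ follows because $q_{\mathrm{IA}}$ is monotone in $c$. ∎
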